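\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{A square-root law for the numerical rank in\\ M-matrix algebraic Riccati equations with low-rank structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the numerical rank of the minimal nonnegative solution of an $m\times n$ M-matrix algebraic Riccati equation whose constant and quadratic coefficients have ranks at most $p$ and $q$. Without assuming symmetry or sparsity, we prove a Gaussian decay bound for the singular values of the solution and of every iterate of the decoupled doubling algorithm. The rank needed for a relative error $\eps$ in the spectral norm is
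$\bigO\big(\sqrt{(p+q)\min\{m,n\}\log(6\kappa)\log(2\kappa/\eps)}\,\big)$,
where $\kappa$ bounds the condition numbers of the two linear coefficients. The critical case is included. For $m=n$, $q\le p\le m/2$, $\kappa\ge m^2$ and $\eps\le1/\kappa$, bidiagonal examples attain the smaller of this bound and $m$, up to an absolute constant. We also prove an approximate Cayley--Hamilton theorem: a nonsingular M-matrix of order $m$ and condition number $\kappa$ is annihilated to within $\eps\le 1/2$ by a Blaschke product of degree $\bigO\big(\sqrt{m\log(6\kappa)\log(m\kappa/\eps)}\,\big)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Our subject is the M-matrix algebraic Riccati equation (MARE)
\begin{equation}\label{eq:mare}
XCX-XD-AX+B=0,\qquad X\in\mathbb{R}^{m\times n},
\end{equation}
whose coefficients $A\in\mathbb{R}^{m\times m}$, $D\in\mathbb{R}^{n\times n}$ and $B,C^{\T}\in\mathbb{R}^{m\times n}$ form an M-matrix
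\[
W=\begin{bmatrix}D&-C\\-B&A\end{bmatrix}
\]
that is either nonsingular, or singular and irreducible. Such equations occur in neutron transport \cite{JL} and in fluid queues \cite{Rogers}. Throughout, $X$ denotes the minimal nonnegative solution, whose existence is proved in \cite{Guo01}.

Large equations are tractable mainly when $B$ and $C$ have small ranks, say at most $p\ge1$ and $q\ge0$. For this case Guo, Chu and Liang \cite{GCL} decoupled the alternating-directional doubling algorithm (ADDA) of \cite{WWL,XL}. Their method, the dADDA, stores the $k$th iterate as
$H_k=\gamma\check U_k(I-Y_kZ_k)^{-1}\check Q_k^{\T}$, where the outer factors have $2^kp$ columns, and it inverts the kernel without cancellation by means of a triplet representation. Low-rank methods with varying shifts have since appeared in \cite{GL,Z}.

The tables in \cite{GCL} contain runs of ten doubling steps that end with an iterate of numerical rank below twenty. In those runs $A$ and $D$ are rank-one modifications of diagonal matrices, while the algorithm accepts arbitrary M-matrices. This suggests a question. \emph{Does the M-matrix structure, which is used in \cite{GCL} to obtain accuracy, also force $X$ and all the $H_k$ to have low numerical rank? If so, how low?}

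Singular value decay has been studied extensively for Lyapunov and Sylvester equations \cite{ASZ,BT,Penzl}, and also for the Riccati equations of control theory \cite{BB,MS}. The usual argument encloses the spectra or numerical ranges of $A$ and $-D$ in disjoint sets and solves a Zolotarev problem on them. Let $\kappa$ bound the condition numbers of $A$ and $D$. For symmetric $A$ and $D$ this argument gives the rank $\bigO((p+q)\log(2\kappa)\log(2/\eps))$ at relative accuracy $\eps$. A general M-matrix, however, may be defective and may have eigenvalues close to the imaginary axis. After a diagonal scaling its numerical range lies in a disc, and the resulting bound is $\bigO((p+q)\sqrt{\kappa}\log(2\kappa/\eps))$. This is useful for small $\kappa$, but says nothing once $\kappa\ge\min\{m,n\}^2$. Baker, Embree and Sabino \cite{BES} discuss the shortcomings of the existing bounds for nonnormal coefficients, and observe slow decay numerically for certain Jordan blocks. Even for $C=0$, we know of no earlier bound for general M-matrices that is sublinear in the dimension and polylogarithmic in $\kappa$.

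In this paper we show that the answer is a square-root law. For $H=X$, and for every iterate $H=H_k$,
\[
\sigma_j(H)\le 2\kappa^2\exp\left(-\frac{j^2}{4\e\,(2p+q)\min\{m,n\}\log(6\kappa)}\right)\|H\| .
\]
For $m=n$, $q\le p\le m/2$, $\kappa\ge m^2$ and $\eps\le1/\kappa$, we determine the worst-case numerical rank of $X$ up to absolute constants. It is
\[
\min\Big\{m,\ \sqrt{pm\log\kappa\,\log(1/\eps)}\Big\}.
\]
A variant of the upper bound, with the error measured through the triplet representation of $W$, needs no assumption on the rank of $C$. The proofs of these bounds do not construct a rational approximation. They compare two estimates of one determinant, the first coming from triplet representations and the second from the low rank of the right-hand side. We then deduce that good rational functions exist, and hence that a basis like $\check U_k$ needs only about $\sqrt m$ blocks, up to logarithms, if its parameters may be complex and may vary.

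Section~\ref{ssec:reduction} reduces the problem to Sylvester equations, and Section~\ref{ssec:det} proves the determinantal inequality. The rank bounds are derived in Sections~\ref{ssec:decay} and~\ref{ssec:triplet}, and the short bases in Section~\ref{ssec:bases}. Section~\ref{sec:examples} gives the examples that establish sharpness, and Section~\ref{sec:conclusions} concludes.

\subsection*{Notations}
Inequalities and absolute values of matrices are entrywise, $\preceq$ is the positive semidefinite order, and $\one$ is a vector of ones. Logarithms are natural. The spectral norm is $\|\cdot\|$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the maximal absolute column and row sums. The singular values of $\Phi$ are $\sigma_1(\Phi)\ge\sigma_2(\Phi)\ge\cdots$, continued by zeros. For $0<\eps<1$, the numerical rank $\rank_\eps(\Phi)$ is the number of singular values exceeding $\eps\|\Phi\|$.

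We write $\He(M)=(M+M^*)/2$ and call $M$ \emph{accretive} if $\He(M)\succeq0$. A real M-matrix $M$ is called \emph{balanced} if $\He(M)\succ0$ and there is one vector $u>0$ with both $Mu\ge0$ and $M^{\T}u\ge0$. For a nonsingular M-matrix and for a matrix with $\He(M)\succ0$, respectively, we put
\[
\kappa(M)=\Big(\max_i M_{ii}\Big)\max\{\|M^{-1}\|_1,\|M^{-1}\|_\infty\},
\qquad
\chi(M)=\frac{\|M\|}{\lambda_{\min}(\He(M))}.
\]
Both are at least $1$, and $\kappa(M)$ is at most the larger of the usual condition numbers in the $1$- and $\infty$-norms. A triplet representation of an M-matrix $M$ consists of its negated off-diagonal part, a vector $u>0$, and $Mu\ge0$. For $W$ we fix such a vector $[u_1^{\T},u_2^{\T}]^{\T}$, with $u_1\in\mathbb{R}^n$ and $u_2\in\mathbb{R}^m$.

\section{Numerical rank of the solution and the iterates}\label{sec:main}

The diagonal blocks $A$ and $D$ of $W$ are nonsingular M-matrices, even when $W$ is singular \cite{BP}. Let $0\le\alpha\le\min_iA_{ii}^{-1}$ and $0\le\beta\le\min_iD_{ii}^{-1}$, with $\gamma=\alpha+\beta>0$. The ADDA starts from
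\begin{equation}\label{eq:init}
\begin{bmatrix}E_0&G_0\\H_0&F_0\end{bmatrix}
=\begin{bmatrix}I+\alpha D&-\beta C\\-\alpha B&I+\beta A\end{bmatrix}^{-1}
\begin{bmatrix}I-\beta D&\alpha C\\\beta B&I-\alpha A\end{bmatrix}
\end{equation}
and continues with
\begin{equation}\label{eq:sda}
\begin{aligned}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,& G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,& H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.
\end{aligned}
\end{equation}
All these inverses exist, $0\le H_k\le X$, and $H_k\to X$ \cite{WWL,XL}. The dADDA produces the same matrices $H_k$ in factored form.

\subsection{Reduction to Sylvester equations}\label{ssec:reduction}

Low-rank factorizations of the residual are known for iterations of this type; see \cite{GL}. We include a proof of the form that we need.

\begin{lemma}\label{lm:residual}
For every $k\ge0$, it holds that $H_kCH_k-H_kD-AH_k+B=F_kBE_k$.
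\end{lemma}

\begin{proof}
Let $\mathcal H=\left[\begin{smallmatrix}D&-C\\B&-A\end{smallmatrix}\right]$. For $z=\left[\begin{smallmatrix}x\\y\end{smallmatrix}\right]$ and $z'=\left[\begin{smallmatrix}x'\\y'\end{smallmatrix}\right]$, write $z\to_kz'$ if
\begin{equation}\label{eq:relation}
x'=E_kx+G_ky',\qquad y=H_kx+F_ky'.
\end{equation}
By \eqref{eq:init}, $z\to_0z'$ is equivalent to $(I+\alpha\mathcal H)z'=(I-\beta\mathcal H)z$. In a chain $z\to_kz'\to_kz''$, the equations for $x'$ and $y'$ have the unique solution
\[
x'=(I-G_kH_k)^{-1}(E_kx+G_kF_ky''),\qquad y'=(I-H_kG_k)^{-1}(H_kE_kx+F_ky'').
\]
Substituting this into the other two equations and using \eqref{eq:sda}, we see that such a chain exists exactly when $z\to_{k+1}z''$. By induction, $z\to_kz'$ implies $\mathcal Hz\to_k\mathcal Hz'$. Apply this to $z=\left[\begin{smallmatrix}x\\H_kx\end{smallmatrix}\right]$ and $z'=\left[\begin{smallmatrix}E_kx\\0\end{smallmatrix}\right]$. The second equation in \eqref{eq:relation} becomes $(B-AH_k)x=H_k(D-CH_k)x+F_kBE_kx$, and $x$ is arbitrary.
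\end{proof}

Together with \eqref{eq:mare}, the lemma gives, for $H\in\{X,H_0,H_1,\dots\}$,
\begin{equation}\label{eq:disp}
\rank(AH+HD)\le2p+q,\qquad \rank\big(AH+H(D-CH)\big)\le2p.
\end{equation}
The next lemma is a quantitative form of the classical diagonal stability of M-matrices \cite{BP}. The same scaling is applied to Sylvester equations in \cite{BW}.

\begin{lemma}\label{lm:scaling}
For a nonsingular M-matrix $M$ there is a positive diagonal matrix $\Delta$, with $\|\Delta\|\|\Delta^{-1}\|\le\kappa(M)$, such that $\widehat M=\Delta M\Delta^{-1}$ is balanced and $\chi(\widehat M)\le2\kappa(M)$.
\end{lemma}

\begin{proof}
Put $a=\max_iM_{ii}$, $\kappa=\kappa(M)$, $x=M^{-1}\one$ and $y=M^{-\T}\one$. Since $1=(Mx)_i\le ax_i$, and similarly for $y$, all entries of $x$ and $y$ lie in $[1/a,\kappa/a]$. Let $\Delta_{ii}=\sqrt{y_i/x_i}\in[\kappa^{-1/2},\kappa^{1/2}]$ and $u_i=\sqrt{x_iy_i}$. Then
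\[
(\widehat Mu)_i=u_i/x_i\ge(a/\kappa)u_i,\qquad(\widehat M^{\T}u)_i=u_i/y_i\ge(a/\kappa)u_i.
\]
Thus $P=aI-\widehat M\ge0$ satisfies $P^{\T}Pu\le(a-a/\kappa)^2u$, and so $\|P\|\le a-a/\kappa$. It follows that $\|\widehat M\|\le2a$ and $\He(\widehat M)\succeq(a/\kappa)I$.
\end{proof}

\subsection{Triplet representations and a determinantal inequality}\label{ssec:det}

We use the following form of the matrix-tree theorem \cite{Chaiken}: if a square matrix has off-diagonal entries $-n_{il}$ and row sums $v_i$, then its determinant is a polynomial in the $n_{il}$ and $v_i$ with nonnegative coefficients. In other words, the determinant is a cancellation-free function of the triplet representation.

\begin{theorem}\label{thm:det}
Let $M$ be a balanced M-matrix of order $m$, and let $L=\He(M)$. For every $U\in\mathbb{C}^{m\times j}$ of rank $j\ge1$,
\[
|\det(U^*MU)|\le\Big(\frac{2\e m}{j}\Big)^{j}\det(U^*LU).
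\]
\end{theorem}

\begin{proof}
Let $\phi(z)=\det(zM+M^{\T})$, and take $u>0$ with $Mu\ge0$ and $M^{\T}u\ge0$. The row sums and the negated off-diagonal entries of $(zM+M^{\T})\diag(u)$ all have the form $cz+c'$ with $c,c'\ge0$. By the matrix-tree theorem, $\phi$ has nonnegative coefficients. Its degree is $m$ and $\phi(1)=\det(2L)>0$, so
\begin{equation}\label{eq:growth}
|\phi(z)|\le\phi(1+\rho)\le(1+\rho)^m\phi(1)\qquad\text{for }|z-1|\le\rho.
\end{equation}

The matrix $N=L^{-1/2}ML^{-1/2}$ is the identity plus a real skew-symmetric matrix. Hence it is normal, with eigenvalues $1+\ii\theta_l$ for real $\theta_l$, which we order so that $\sigma_l(N)=|1+\ii\theta_l|$. Since $N^{\T}=2I-N$,
\[
\phi(z)=\det L\,\prod_{l=1}^m\big(z(1+\ii\theta_l)+1-\ii\theta_l\big).
\]
The zeros $\zeta_l$ of $\phi$ therefore satisfy $|1-\zeta_l|=2/\sigma_l(N)$. Jensen's formula on the disc $|z-1|\le\rho$, combined with \eqref{eq:growth}, yields
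\[
\prod_{l=1}^j\frac{\rho\,\sigma_l(N)}{2}\le\prod_{l=1}^m\max\Big\{1,\frac{\rho}{|1-\zeta_l|}\Big\}\le(1+\rho)^m\le\e^{\rho m}.
\]
With $\rho=j/m$ we obtain $\prod_{l\le j}\sigma_l(N)\le(2\e m/j)^j$. Finally, $V=L^{1/2}U(U^*LU)^{-1/2}$ has orthonormal columns, so
\[
\frac{|\det(U^*MU)|}{\det(U^*LU)}=|\det(V^*NV)|\le\prod_{l=1}^j\sigma_l(N).\qedhere
\]
\end{proof}

\begin{remark}
When $M$ is the reduced Laplacian of an Eulerian digraph, $\phi$ is the polynomial of Murasugi and Stoimenow \cite{MuS}. The principle that a polynomial with nonnegative coefficients has few zeros near the positive axis goes back to Obrechkoff \cite{O}. The angles $\arctan\theta_l$ are known as the phases of $M$, and the largest phase of a diagonally scaled M-matrix is studied in \cite{QWMC}.
\end{remark}

\subsection{Singular values decay like a Gaussian}\label{ssec:decay}

A Sylvester equation with a right-hand side of low rank and a well-conditioned solution forces an inequality opposite to that of Theorem~\ref{thm:det}. No sign pattern is involved here.

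\begin{lemma}\label{lm:opposite}
Let $A_1,D_1\in\mathbb{C}^{j\times j}$ and $\Sigma=\diag(\sigma_1,\dots,\sigma_j)$ with $\sigma_1\ge\dots\ge\sigma_j>0$. Assume that $L_1=\He(A_1)\succeq\mu I$ with $\mu>0$, that $\|A_1\|\le\nu$, that $D_1$ is accretive, and that $\rank(A_1\Sigma+\Sigma D_1)\le r$. Then
\[
\left(\frac{\det L_1}{|\det A_1|}\right)^{1/j}\le\frac{\ell}{j}\log\frac{3\nu}{\mu},
\qquad\text{where }\ \ell=r\Big(1+2\log\frac{\sigma_1}{\sigma_j}\Big).
\]
\end{lemma}

\begin{proof}
For $s>0$, the Cayley transforms $T=(A_1+sI)^{-1}(A_1-sI)$ and $T'=(D_1-sI)(D_1+sI)^{-1}$ are contractions, and
\[
\Sigma-T\Sigma T'=2s(A_1+sI)^{-1}(A_1\Sigma+\Sigma D_1)(D_1+sI)^{-1}
\]
has rank at most $r$. We claim that
\begin{equation}\label{eq:defect}
\tr(I-TT^*)=\sum_{l=1}^j\big(1-\sigma_l(T)^2\big)\le\ell .
\end{equation}
This is clear if $j\le r$. Otherwise, Weyl's inequality gives $\sigma_{l+r}\le\sigma_l(T\Sigma T')\le\sigma_l(T\Sigma)$ for $l\le j-r$. By Horn's inequality $\prod_{l\le i}\sigma_l(T\Sigma)\le\prod_{l\le i}\sigma_l(T)\sigma_l$ \cite[Theorem~3.3.4]{HJ},
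\[
\prod_{l=1}^{j-r}\sigma_l(T)\ge\prod_{l=1}^{j-r}\frac{\sigma_{l+r}}{\sigma_l}
=\frac{\sigma_{j-r+1}\cdots\sigma_j}{\sigma_1\cdots\sigma_r}\ge\Big(\frac{\sigma_j}{\sigma_1}\Big)^{r}.
\]
As $1-x^2\le-2\log x$, the first $j-r$ terms in \eqref{eq:defect} sum to at most $2r\log(\sigma_1/\sigma_j)$. Each of the other $r$ terms is at most $1$, which proves the claim.

Let $S=(A_1A_1^*)^{1/2}$, whose eigenvalues lie in $[\mu,\nu]$. We have
\[
I-TT^*=4s(A_1+sI)^{-1}L_1(A_1+sI)^{-*},\qquad(A_1+sI)(A_1+sI)^*\preceq2(S^2+s^2I).
\]
Hence \eqref{eq:defect} implies $2\tr\big(L_1(S^2+s^2I)^{-1}\big)\le\ell/s$ for all $s>0$. We integrate this over $\mu/\sqrt3\le s\le\sqrt3\,\nu$. For $x\in[\mu,\nu]$,
\[
\int_{\mu/\sqrt3}^{\sqrt3\nu}\frac{2\,ds}{x^2+s^2}\ge\int_{x/\sqrt3}^{\sqrt3x}\frac{2\,ds}{x^2+s^2}=\frac{\pi}{3x}\ge\frac1x,
\]
and therefore $\tr(L_1S^{-1})\le\ell\log(3\nu/\mu)$. Since $\det S=|\det A_1|$, the result follows from the arithmetic-geometric mean inequality for the eigenvalues of $S^{-1/2}L_1S^{-1/2}$.
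\end{proof}

\begin{theorem}\label{thm:sylvester}
Let $M$ be a balanced M-matrix of order $m$ and let $P\in\mathbb{C}^{n\times n}$ be accretive. If $\Phi\in\mathbb{C}^{m\times n}$ satisfies $\rank(M\Phi+\Phi P)\le r$ with $r\ge1$, then for all $j\ge1$,
\[
\sigma_j(\Phi)\le\exp\left(\frac12-\frac{j^2}{4\e\,rm\log(3\chi(M))}\right)\|\Phi\|.
\]
\end{theorem}

\begin{proof}
We may assume $\sigma_j(\Phi)>0$. Let $U$ and $V$ contain the first $j$ left and right singular vectors, so that $\Phi V=U\Sigma$ and $U^*\Phi=\Sigma V^*$. With $A_1=U^*MU$ and $D_1=V^*PV$,
\[
A_1\Sigma+\Sigma D_1=U^*(M\Phi+\Phi P)V .
\]
Thus Lemma~\ref{lm:opposite} applies, with $\mu=\lambda_{\min}(\He(M))$ and $\nu=\|M\|$. Combining it with Theorem~\ref{thm:det} gives
\[
\frac{j}{2\e m}\le\left(\frac{\det\He(A_1)}{|\det A_1|}\right)^{1/j}\le\frac rj\Big(1+2\log\frac{\|\Phi\|}{\sigma_j(\Phi)}\Big)\log(3\chi(M)),
\]
which rearranges to the assertion.
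\end{proof}

\begin{corollary}\label{cor:sylvester}
Let $M$ and $P$ be nonsingular M-matrices, with $M$ of order $m$ and $\kappa(M),\kappa(P)\le\kappa$. If $\rank(M\Phi+\Phi P)\le r$ with $r\ge1$, then
\[
\sigma_j(\Phi)\le2\kappa^2\exp\left(-\frac{j^2}{4\e\,rm\log(6\kappa)}\right)\|\Phi\|,
\qquad
\rank_\eps(\Phi)\le\sqrt{4\e\,rm\log(6\kappa)\log(2\kappa^2/\eps)}.
\]
\end{corollary}

\begin{proof}
Take $\Delta_M$ and $\Delta_P$ from Lemma~\ref{lm:scaling} and put $\widehat\Phi=\Delta_M\Phi\Delta_P^{-1}$. Then $\widehat M\widehat\Phi+\widehat\Phi\widehat P$ has rank at most $r$. For $\Phi\ne0$ we have $\sigma_j(\Phi)/\|\Phi\|\le\kappa^2\sigma_j(\widehat\Phi)/\|\widehat\Phi\|$. Theorem~\ref{thm:sylvester} and $\sqrt{\e}<2$ give the first bound, and the second follows from the first.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}[Square-root law]\label{thm:main}
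Consider a MARE with $\rank B\le p$, $\rank C\le q$ and $\kappa(A),\kappa(D)\le\kappa$, and put
\[
\omega=4\e\,(2p+q)\min\{m,n\}\log(6\kappa).
\]
Then for every $H\in\{X,H_0,H_1,\dots\}$, every $j\ge1$ and every $0<\eps<1$,
\[
\sigma_j(H)\le2\kappa^2\e^{-j^2/\omega}\|H\|,\qquad\rank_\eps(H)\le\sqrt{\omega\log(2\kappa^2/\eps)}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:disp}, Corollary~\ref{cor:sylvester} applies with $r=2p+q$ both to $AH+HD$ and to its transpose $D^{\T}H^{\T}+H^{\T}A^{\T}$.
\end{proof}

\begin{remark}
The bound involves neither $k$, $\alpha$, $\beta$ nor the conditioning of $W$. In particular it holds in the critical case, where the doubling iteration converges only linearly. Corollary~\ref{cor:sylvester} with $P=M^{\T}$ also covers the controllability Gramian of every asymptotically stable continuous-time positive system with $m$ states and $r$ inputs.
\end{remark}

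\subsection{Errors measured by the triplet representation}\label{ssec:triplet}

Theorem~\ref{thm:main} is not invariant under diagonal similarities of $W$. The next theorem is invariant, and it allows $C$ to have any rank. Let $\tau>0$ be the smallest real eigenvalue of $A$, so that $1/\tau$ is the spectral radius of $A^{-1}$, and define
\[
a=\max_iW_{ii},\qquad\delta=\frac{\tau}{2m},\qquad\hat\kappa=\frac{4mna}{\tau}.
\]
Since $\tau\le a$, we have $\hat\kappa\ge4mn$. The solution satisfies $Xu_1\le u_2$, as recalled in the proof, so it is natural to compare the weighted error with $u_2$.

\begin{theorem}\label{thm:triplet}
Consider a MARE with $\rank B\le p$. For every $H\in\{X,H_0,H_1,\dots\}$ and $0<\eps<1$, there is a real matrix $\widetilde H$ with
\[
|H-\widetilde H|\,u_1\le\eps u_2,\qquad\rank\widetilde H\le\sqrt{8\e\,pm\log(6\hat\kappa)\log(\hat\kappa^3/\eps)}.
\]
\end{theorem}

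\begin{proof}
The diagonal similarity of $W$ defined by $u_1$ and $u_2$ preserves $a$ and $\tau$, and replaces $H$ by $\diag(u_2)^{-1}H\diag(u_1)$. So we may assume $u_1=\one$ and $u_2=\one$, that is, $D\one\ge C\one$ and $A\one\ge B\one$.

Consider the standard fixed-point iteration
\[
X_0=0,\qquad 2aX_{l+1}=X_lCX_l+X_l(aI-D)+(aI-A)X_l+B.
\]
It is nonnegative and increasing. If $X_l\one\le\one$, then
\[
2aX_{l+1}\one\le X_l(a\one+C\one-D\one)+(a\one-A\one+B\one)\le2a\one .
\]
The limit is thus a nonnegative solution with row sums at most $1$. By minimality, $H\one\le X\one\le\one$, and so $\|H\|\le\sqrt m$.

Since $A\one\ge0$, the discrete maximum principle shows that each column of $A^{-1}\ge0$ attains its maximum on the diagonal. A diagonal entry of $A^{-1}$ is at most the spectral radius $1/\tau$. Hence $\|A^{-1}\|_1,\|A^{-1}\|_\infty\le m/\tau$. Define
\begin{equation}\label{eq:shifted}
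A'=A-\delta I,\qquad D'=D-CH+\delta I.
\end{equation}
By the Neumann series, $A'$ is a nonsingular M-matrix whose inverse has $1$- and $\infty$-norms at most $2m/\tau$. The matrix $D'$ has nonpositive off-diagonal entries, diagonal entries at most $2a$, and $D'\one\ge\delta\one$. It is therefore a nonsingular M-matrix with $\|D'^{-1}\|_\infty\le1/\delta$ and $\|D'^{-1}\|_1\le n/\delta$. Consequently $\kappa(A'),\kappa(D')\le\hat\kappa$.

By \eqref{eq:disp}, $\rank(A'H+HD')\le2p$. Let $\widetilde H$ be the truncated singular value decomposition of $H$ at the relative tolerance $\eps/\sqrt{mn}$. Then $\|H-\widetilde H\|_\infty\le\sqrt n\,\|H-\widetilde H\|\le\eps$. The rank bound follows from Corollary~\ref{cor:sylvester} and $2\sqrt{mn}\le\hat\kappa$.
\end{proof}

\begin{remark}
Every entry with $H_{il}(u_1)_l\ge\theta(u_2)_i$ is reproduced with relative error at most $\eps/\theta$. The theorem does not assert relative accuracy for arbitrarily small entries, nor that $\widetilde H$ has nonnegative factors.
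\end{remark}

\subsection{Short decoupled bases}\label{ssec:bases}

Write $B=B_lB_r^{\T}$ with $B_l\in\mathbb{R}^{m\times p}$. In the dADDA, the blocks of $\check U_k$ are generated from $(I+\beta A)^{-1}B_l$ by repeated multiplication with $(I+\beta A)^{-1}(I-\alpha A)$. We now let the parameters be complex and vary from block to block. For $\re\lambda>0$, put
\[
\psi_\lambda(z)=\frac{z-\lambda}{z+\bar\lambda}=1-\frac{2\re\lambda}{z+\bar\lambda}.
\]
A \emph{Blaschke product of degree $s$} is a function $f=\psi_{\lambda_1}\cdots\psi_{\lambda_s}$, and $\bar f$ denotes the product with the conjugate zeros. If $P$ is accretive, then $\|\psi_\lambda(P)\|\le1$ and $\|(P+\bar\lambda I)^{-1}\|\le1/\re\lambda$. We also need the identity behind the alternating direction implicit (ADI) method,
\begin{equation}\label{eq:adi}
\Phi-\psi_\lambda(M)\,\Phi\,\psi_{\bar\lambda}(P)=2\re\lambda\,(M+\bar\lambda I)^{-1}(M\Phi+\Phi P)(P+\lambda I)^{-1}.
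\end{equation}
For $\chi\ge1$, let $\Omega_\chi=\{\lambda:|\lambda|\le1,\ \re\lambda\ge1/\chi\}$.

\begin{lemma}\label{lm:annihilate}
Let $M\in\mathbb{C}^{m\times m}$ satisfy $\|M\|\le1$ and $\He(M)\succeq\chi^{-1}I$. Suppose that $MZ=ZP$ with $P$ accretive. For $1\le s\le m$, there is a Blaschke product $f$ of degree $s$, with zeros in $\Omega_\chi$, such that $\|f(M)Z\|\le3s\chi\,\sigma_{s+1}(Z)$.
\end{lemma}

\begin{proof}
Let $U$ contain the first $s$ left singular vectors of $Z$, and put $\sigma=\sigma_{s+1}(Z)=\|(I-UU^*)Z\|$, $M_1=U^*MU$ and $Y=U^*Z$. Then
\[
\|M_1Y-YP\|=\|U^*M(I-UU^*)Z\|\le\sigma .
\]
For $\lambda\in\Omega_\chi$, the matrix
\[
\psi_\lambda(M_1)Y-Y\psi_\lambda(P)=2\re\lambda\,(M_1+\bar\lambda I)^{-1}(M_1Y-YP)(P+\bar\lambda I)^{-1}
\]
thus has norm at most $2\chi\sigma$. Let the zeros of $f$ be the eigenvalues of $M_1$, with multiplicities. They lie in $\Omega_\chi$, and $f(M_1)=0$. All factors are contractions, so telescoping gives $\|Yf(P)\|\le2s\chi\sigma$. Finally, $f(M)Z=Zf(P)=UYf(P)+(I-UU^*)Zf(P)$ has norm at most $(2s\chi+1)\sigma$.
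\end{proof}

Exact annihilation of an M-matrix of order $m$ generally requires degree $m$. For approximate annihilation, about the square root is enough.

\begin{theorem}[Approximate Cayley--Hamilton theorem]\label{thm:ch}
There is an absolute constant $c$ with the following property. For every nonsingular M-matrix $M$ of order $m$ with $\kappa(M)\le\kappa$, and every $0<\eps\le1/2$, some Blaschke product $f$ satisfies
\[
\|f(M)\|\le\eps,\qquad\deg f\le c\sqrt{m\log(6\kappa)\log(m\kappa/\eps)}.
\]
\end{theorem}

\begin{proof}
Put $\chi=2\kappa$. By Lemma~\ref{lm:scaling} and a scalar rescaling, it suffices to achieve $\|f(M)\|\le\eps/\kappa$ when $M$ is balanced, $\|M\|=1$ and $\He(M)\succeq\chi^{-1}I$. Define
\[
\sqrt\eta=\frac{\eps}{12\kappa(m\chi)^{5/2}},\qquad
t=\Big\lceil\sqrt{4\e\,m\log(3\chi)\log(2/\eta^2)}\,\Big\rceil,\qquad
\Gamma=2(m\chi)^{3/2}.
\]
We shall find a product of degree at most $3t$, which is of the stated order. If $3t\ge m$, we take the eigenvalues of $M$ as zeros. So assume $3t<m$.

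We first treat a single vector $b\in\mathbb{C}^m$ with $0<\|b\|^2\le2m$. The Gramian $\Theta=\int_0^\infty\e^{-xM}bb^*\e^{-xM^*}dx$ satisfies
\begin{equation}\label{eq:gram}
M\Theta+\Theta M^*=bb^*,\qquad\|\Theta\|\le m\chi .
\end{equation}
Theorem~\ref{thm:sylvester} gives $\sigma_{t+1}(\Theta)\le\eta^2m\chi$. Write $\Theta=ZZ^*$ with $Z$ of full column rank. The range of $Z$ is spanned by the vectors $\e^{-xM}b$, $x\ge0$, so it is invariant under $M$ and contains $b$. Hence $MZ=ZP$ and $b=Zw$ for some $P$ and $w$, and \eqref{eq:gram} gives $P+P^*=ww^*\succeq0$. Lemma~\ref{lm:annihilate} provides a product $f_b$ of degree $t$ with
\[
\|f_b(M)Z\|\le3t\chi\,\eta\sqrt{m\chi}\le(m\chi)^{3/2}\eta .
\]
Multiplying the equation in \eqref{eq:gram} by $f_b(M)$ on the left and by its adjoint on the right, we get $\|f_b(M)b\|\le\sqrt2\,\|f_b(M)Z\|$.

Next we round the zeros of $f_b$ to a maximal $\eta$-separated subset of $\Omega_\chi$, which has at most $(3/\eta)^2$ points. For $\lambda,\lambda'\in\Omega_\chi$, the matrix
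\[
\psi_\lambda(M)-\psi_{\lambda'}(M)=\big[(\lambda'-\lambda)I+(\bar\lambda'-\bar\lambda)\psi_{\lambda'}(M)\big](M+\bar\lambda I)^{-1}
\]
has norm at most $\chi|\lambda-\lambda'|$, because $\|(M+\bar\lambda I)^{-1}\|\le\chi/2$. Rounding therefore changes $f_b(M)b$ by at most $t\chi\eta\sqrt{2m}\le\frac{\sqrt2}{3}(m\chi)^{3/2}\eta$. We obtain a fixed family of at most $(3/\eta)^{2t}$ products of degree $t$ such that, whenever $\|b\|^2\le2m$, some member $f$ satisfies $\|f(M)b\|\le\Gamma\eta$.

Now let $b$ have independent standard complex Gaussian entries. By Markov's inequality, $\|b\|^2\le2m$ with probability at least $1/2$. Hence one member $f_1$ of the family satisfies
\[
\Pr\big(\|f_1(M)b\|\le\Gamma\eta\big)\ge\tfrac12(\eta/3)^{2t}.
\]
Put $\sigma=\sigma_{2t}(f_1(M))$ and suppose that $\sigma>0$. On this event, the coordinates of $b$ along the first $2t$ right singular vectors of $f_1(M)$ all have modulus at most $\Gamma\eta/\sigma$. They are independent standard complex Gaussians, and each has modulus at most $x$ with probability at most $x^2$. Thus $\frac12(\eta/3)^{2t}\le(\Gamma\eta/\sigma)^{4t}$, which gives $\sigma\le3\Gamma\sqrt\eta$. This is also true if $\sigma=0$.

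Lastly, apply Lemma~\ref{lm:annihilate} with $Z=f_1(M)$, $P=M$ and $s=2t$. It yields a product $f_2$ of degree $2t$ with
\[
\|f_2(M)f_1(M)\|\le6t\chi\cdot3\Gamma\sqrt\eta\le12(m\chi)^{5/2}\sqrt\eta=\eps/\kappa .
\]
The product $f=f_1f_2$ has degree $3t$.
\end{proof}

For a Lyapunov equation $M\Theta+\Theta M^{\T}=R$, the ADI iteration started from zero, with shifts given by the zeros of $f$, has the error $f(M)\Theta f(M)^*$. One set of $\deg f$ shifts therefore gives the relative error $\eps^2$ for every right-hand side $R$, whatever its rank. For the MARE we obtain the following.

\begin{corollary}\label{cor:basis}
Consider a MARE with $B=B_lB_r^{\T}$, let $\delta$ and $\hat\kappa$ be as in Section~\ref{ssec:triplet}, and put $A'=A-\delta I$. For $0<\eps<1$ there are
$s\le c\sqrt{m\log(6\hat\kappa)\log(\hat\kappa^4/\eps)}$
numbers $\lambda_i$ with positive real parts such that the blocks
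\[
U_1=(A'+\bar\lambda_1I)^{-1}B_l,\qquad U_{i+1}=(A'+\bar\lambda_{i+1}I)^{-1}(A'-\lambda_iI)U_i
\]
satisfy $\big|X-[U_1,\dots,U_s]R\big|\,u_1\le\eps u_2$ for some $R\in\mathbb{C}^{sp\times n}$.
\end{corollary}

\begin{proof}
Normalize as in the proof of Theorem~\ref{thm:triplet} and take $H=X$ in \eqref{eq:shifted}. Then $A'X+XD'=B$ and $\kappa(A'),\kappa(D')\le\hat\kappa$. By Theorem~\ref{thm:ch}, there is a product $f$ of the stated degree, with zeros $\lambda_i$, such that $\|f(A')\|\le\eps/\hat\kappa^2$. Telescoping \eqref{eq:adi} shows that $X-f(A')X\bar f(D')=[U_1,\dots,U_s]R$ for some $R$. By Lemma~\ref{lm:scaling}, $\|\bar f(D')\|\le\hat\kappa$. Hence
$\|f(A')X\bar f(D')\|_\infty\le\sqrt n\,(\eps/\hat\kappa^2)\sqrt m\,\hat\kappa\le\eps$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:ch} and Corollary~\ref{cor:basis} are existence results, and we give no inexpensive rule for choosing the $\lambda_i$. Since these parameters are complex, the recursion is not cancellation-free, in contrast to the dADDA.
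\end{remark}

\section{Extremal Examples}\label{sec:examples}

We give two examples, both treated analytically. The first shows that the M-matrix hypothesis cannot be dropped. The second shows that under this hypothesis the square-root law cannot be improved.

\begin{example}[No sign pattern]\label{eg:nosign}
Let $M=\diag(1+4m\ii l)_{l=1}^m$, so that $\He(M)=I$ and $\chi(M)\le4m^2+1$. The solution of $M\Phi+\Phi M^*=\one\one^{\T}$ is the Hermitian matrix with entries $\Phi_{ll'}=1/(2+4m\ii(l-l'))$. By Gershgorin's theorem its eigenvalues lie in $[1/4,3/4]$. Thus $\sigma_m(\Phi)\ge\|\Phi\|/3$, although the right-hand side has rank one and $\chi(M)$ is polynomial in $m$.
\end{example}

\begin{example}[Erlang chains on separated time scales]\label{eg:erlang}
Fix integers $h,J,p\ge1$, and put $\rho_l=\e^{12l}$ for $0\le l<J$. Let $S$ be the lower shift matrix of order $2h$ and $e_1$ the first unit vector. Define
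\[
A_0=\diag\big(\rho_0(I-S),\dots,\rho_{J-1}(I-S)\big),\qquad
b=\big[\sqrt{\rho_0}\,e_1^{\T},\dots,\sqrt{\rho_{J-1}}\,e_1^{\T}\big]^{\T},
\]
and take
\[
A=D^{\T}=I_p\otimes A_0,\qquad B=I_p\otimes bb^{\T},\qquad C=0.
\]
Then $W$ is a nonsingular M-matrix, $A$ and $D$ are bidiagonal of order $2pJh$, $\rank B=p$, and $\kappa(A)=\kappa(D)=2h\e^{12(J-1)}$. The solution is $X=I_p\otimes\Theta$, where $A_0\Theta+\Theta A_0^{\T}=bb^{\T}$.
\end{example}

\begin{lemma}\label{lm:lower}
In Example~\ref{eg:erlang}, $\sigma_{pJt}(X)\ge\frac{1}{2J}\,\e^{-2\pi^2t^2/h}\|X\|$ for all integers $1\le t\le h$.
\end{lemma}

\begin{proof}
Index the coordinates by pairs $(l,i)$ with $0\le l<J$ and $0\le i<2h$. The entry $(l,i)$ of $\e^{-xA_0}b$ is $\sqrt{\rho_l}\,\e^{-\rho_lx}(\rho_lx)^i/i!$. Integrating the products of these functions gives
\begin{equation}\label{eq:entries}
\Theta_{(l,i),(l',i')}=\binom{i+i'}{i}\frac{\rho_l^{\,i+1/2}\rho_{l'}^{\,i'+1/2}}{(\rho_l+\rho_{l'})^{i+i'+1}}.
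\end{equation}
All diagonal blocks of $\Theta$ equal the matrix $\Pi$ with entries
\[
\Pi_{ii'}=\binom{i+i'}{i}2^{-i-i'-1}=\int_0^\infty\mathcal L_i(x)\mathcal L_{i'}(x)\e^{-2x}dx,
\]
where the $\mathcal L_i$ are the Laguerre polynomials. The second equality holds because both sides have the generating function $1/(2-y-z)$, as follows from $\sum_i\mathcal L_i(x)y^i=(1-y)^{-1}\e^{-xy/(1-y)}$. The $\mathcal L_i$ are orthonormal for the weight $\e^{-x}$, so $\Pi\preceq I$. Since $\Theta\succeq0$ has $J$ diagonal blocks, $\|\Theta\|\le J$.

Let $w$ be a real unit vector supported on $h\le i<2h$, extended by zeros, and let $g=\sum_iw_i\mathcal L_i$. Then $g(x)^2\e^{-x}dx$ is a probability measure. By the recurrence $x\mathcal L_i=-(i+1)\mathcal L_{i+1}+(2i+1)\mathcal L_i-i\mathcal L_{i-1}$, its mean is
\[
\sum_{i\ge0}(i+1)(w_{i+1}-w_i)^2\le2h\sum_{i\ge0}(w_{i+1}-w_i)^2 .
\]
The last sum is the quadratic form of the second-difference matrix of order $h$, whose $t$th smallest eigenvalue is $4\sin^2\frac{\pi t}{2h+2}$. On the span $\mathcal V$ of its first $t$ eigenvectors, the mean is therefore at most $\theta=\min\{8h,\,2\pi^2t^2/h\}$. By the convexity of $\e^{-x}$, we get $w^{\T}\Pi w\ge\e^{-\theta}$ for all unit vectors $w\in\mathcal V$.

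It remains to control the off-diagonal blocks. For $l\ne l'$ and $h\le i,i'<2h$, the entry \eqref{eq:entries} is at most $2^{4h-2}\e^{-12h|l-l'|}$. The symmetric matrix formed by these entries has row sums, and hence norm, at most
\[
h\,2^{4h-2}\cdot2\sum_{d\ge1}\e^{-12hd}\le h\,2^{4h}\e^{-12h}\le\tfrac12\e^{-8h},
\]
where we used $h\le2^{h-1}$ and $32<\e^4$. On the direct sum of $J$ copies of $\mathcal V$, the Rayleigh quotient of $\Theta$ is thus at least $\e^{-\theta}-\frac12\e^{-8h}\ge\frac12\e^{-\theta}$. Hence $\sigma_{pJt}(X)=\sigma_{Jt}(\Theta)\ge\frac12\e^{-2\pi^2t^2/h}$, while $\|X\|\le J$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $1\le p\le m/2$, $0\le q\le p$, $\kappa\ge m^2$ and $0<\eps\le1/\kappa$. Let $r_*$ be the largest value of $\rank_\eps(X)$ over all MAREs with $n=m$, $\rank B\le p$, $\rank C\le q$ and $\kappa(A),\kappa(D)\le\kappa$. Then, with absolute constants $c_1,c_2>0$,
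\[
c_1\le\frac{r_*}{\min\big\{m,\ \sqrt{pm\log\kappa\,\log(1/\eps)}\,\big\}}\le c_2 .
\]
The lower bound is attained with $A=D^{\T}$ bidiagonal and $C=0$.
\end{theorem}

\begin{proof}
Put $\ell=\log(1/\eps)$. Since $\kappa\ge4$, we have $\log(6\kappa)\le3\log\kappa$ and $\log(2\kappa^2/\eps)\le4\ell$. The upper bound follows from Theorem~\ref{thm:main} and $r_*\le m$.

If $\ell<40$, then $m\le\e^{20}$ and the lower bound follows from $r_*\ge1$. Otherwise choose the positive integers
\[
J=\min\Big\{\Big\lfloor\frac m{2p}\Big\rfloor,\Big\lceil\frac{\log\kappa}{24}\Big\rceil\Big\},\qquad
h=\Big\lfloor\frac m{2pJ}\Big\rfloor,\qquad
t=\min\Big\{h,\Big\lfloor\sqrt{h\ell/40}\Big\rfloor\Big\}.
\]
Enlarge Example~\ref{eg:erlang} to order $m$ by appending an identity block to $A$ and $D$ and a zero block to $B$. Then $\kappa(A)=\kappa(D)=2h\e^{12(J-1)}\le m\sqrt\kappa\le\kappa$. Moreover $2J\le m\le\eps^{-1/2}$ and $2\pi^2t^2/h<\ell/2$. Lemma~\ref{lm:lower} therefore gives $r_*\ge pJt$.

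Note that $h\ge m/(4pJ)$. If $J=\lfloor m/(2p)\rfloor$ or $t=h$, then $pJt\ge m/4$. In the remaining case $J\ge(\log\kappa)/24$ and
\[
pJt\ge\tfrac12pJ\sqrt{h\ell/40}\ge\tfrac12\sqrt{pmJ\ell/160},
\]
which completes the proof.
\end{proof}

\begin{remark}
The degree in Theorem~\ref{thm:ch}, capped at $m$, is also optimal up to a constant for $m\ge2$, $\kappa\ge m^2$ and $\eps\le1/\kappa$. Indeed, take the example above with $p=1$ and suppose that $\|f(A)\|\le\eps$. By \eqref{eq:adi}, $X-f(A)Xf(A)^*$ has rank at most $\deg f$, so $\deg f\ge\rank_\eps(X)$.
\end{remark}

\begin{remark}
With $p=J=1$, Lemma~\ref{lm:lower} shows that $\rank_{1/4}(X)$ already grows at least like a constant times $\sqrt m$. Since $\rank H_k\le2^kp$, the dADDA then needs factors with at least that many columns. Bandedness of $A$ and $D$ makes each column cheap, but it does not make the total cost linear in $m+n$.
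\end{remark}

\section{Conclusions}\label{sec:conclusions}

The M-matrix structure that makes the dADDA of \cite{GCL} accurate also limits the numerical rank of what it computes. When $B$ and $C$ have bounded ranks, the solution and all the iterates have numerical rank at most of order $\sqrt{\min\{m,n\}}$, apart from logarithms of the accuracy and of the condition numbers of $A$ and $D$. In the parameter range of Theorem~\ref{thm:sharp}, the bound is sharp in the dimension, the rank of $B$, the condition number and the accuracy simultaneously. The same mechanism yields Blaschke products of degree about $\sqrt m$, up to logarithms, that nearly annihilate a nonsingular M-matrix of order $m$. How to find their zeros cheaply for a large sparse M-matrix is left open.

\end{document}
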